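# No Acceleration for Stateless Sequential Unlearning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential unlearning by noisy fine-tuning answers each deletion request with $K$ gradient steps started from the last released model. For smooth strongly convex objectives with condition number $\kappa$ in dimension $p$, Benarroch, Atif and Cappé certify this procedure and obtain an excess-risk plateau that scales as $p\,e^{-2K/\kappa}$. One would expect a better optimizer to replace $\kappa$ by $\sqrt\kappa$. We show that it cannot. In sufficiently high dimension, every certified method that combines the last release, $K$ gradients and Gaussian noise with bounded coefficients has a plateau of order at least $pK^{-3}e^{-O(K/\kappa)}$. It also recovers from a large request at a rate no better than $e^{-O(K/\kappa)}$ per request. The coefficients may be random, adaptive and dependent on all the data. The obstruction comes from the certificate itself: the noise that protects one group can be made to amplify the influence of a larger group that is deleted later.

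## 1 Introduction

A deployed model may receive deletion requests for as long as it is in use, and the size of a request is not known before it arrives. The simplest way to serve these requests is to fine-tune the current model on the retained data, add noise, and keep nothing else. Benarroch, Atif and Cappé [1] showed that a fixed budget of $K$ gradient steps per request is enough, when each release is compared with the run in which the deleted group never took part. Their method, CoSU, is noisy gradient descent. With $c=1-1/\kappa$, its long-run excess risk carries a factor $c^{2K}$, and the effect of a past request shrinks by $c^K$ at each new one. Neither its budget nor its noise scale depends on the dimension.

Both factors come from gradient descent, which is not an optimal optimizer. Nesterov's method reduces the excess risk by $e^{-K/\sqrt\kappa}$ in $K$ steps [2], and it can be restarted at every request without storing anything. This raises the question: *can stateless sequential unlearning be accelerated?*

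We prove that in high dimension it cannot. Both exponents of CoSU are optimal up to absolute constants (Theorems 1 and 2). The lower bounds cover all methods that move along the gradients and Gaussian vectors of the current episode with bounded coefficients, however these coefficients are chosen.

The phenomenon is absent from a single request, where one can add noise once and then run any optimizer. It is also absent without noise: for $K\gtrsim\sqrt\kappa\log\kappa$, restarted Nesterov iterations keep every release as close to the minimizer as the influence of the largest deleted group. It appears when the two are combined. A certificate requires noise whose norm is about $\sqrt p$ times the influence it hides. We build an objective that detects this noise and responds by setting a few other coordinates in motion. Along this motion, the Hessian of a further block rotates, so that the influence of a target group evolves as if the curvature were a *complex* number. A method that is fast for real curvatures must be expansive for some complex ones. The influence of the target then grows until the noise added at its deletion no longer hides it.

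## 2 Related Work

**Sequential certified unlearning.** The version of Descent-to-Delete that keeps no secret state uses a budget that grows logarithmically with the dimension [3]. Langevin Unlearning [4] and CoSU [1] instead rely on the contraction of noisy gradient descent. Bok et al. [5] determine the exact privacy of noisy gradient descent with constant noise on strongly convex losses. That result concerns one algorithm and does not rule out faster ones.

**Lower bounds for unlearning.** Van Waerebeke et al. [6] identify accuracies at which first-order unlearning of a single request is no cheaper than retraining. Regehr et al. [7] prove statistical lower bounds. For sequences of Newton updates, Kuang and Xia [8] optimize the noise covariance and Shang et al. [9] study how errors accumulate. These works do not address whether a stateless first-order method needs $\kappa$ or $\sqrt\kappa$ steps.

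**Instability and complex spectra.** Chen et al. [10] study the trade-off between stability and convergence. Attia and Koren show that Nesterov's method is exponentially unstable [11], and that stability can be restored at a logarithmic cost [12]. The idea of varying the curvature along a trajectory comes from [11]. Rotating trajectories of convex gradient fields are used by Goujaud et al. [13] against the heavy-ball method. The absence of acceleration for a disc-shaped spectrum is known from the study of smooth games [14]. Our setting requires more: we must separate two *distributions*, for a method that starts at the minimizer, injects noise, and chooses its coefficients after seeing the instance.

## 3 Stateless Fine-Tuning

### 3.1 Notation

We follow the setting of [1]. An *instance* consists of a regularizer $\Omega$ on $\mathbb R^p$ and a dataset $D$, whose records we identify with their losses. Request $r$ deletes a group $G_r$ of size $g_r$. We write

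$$
f_r:=\Omega+\sum_{\ell\in D\setminus(G_1\cup\dots\cup G_r)}\ell,\qquad
\mathcal E_r:=\mathbb E\big[f_r(\theta_r)-f_r(\theta_r^\star)\big],\qquad
\bar g_r:=\max_{s\le r}g_s,
$$

where $\theta_r$ is the release and $\theta_r^\star$ minimizes $f_r$. The requests are fixed in advance and revealed one at a time.

**Assumption 1 (Objectives).** Every loss is convex, differentiable and $M$-Lipschitz. The sum of $\Omega$ and any subset of the losses is $m$-strongly convex and $L$-smooth, with $\kappa:=L/m\ge5$.

We set $c:=1-1/\kappa$ and $\gamma:=(\kappa-1)/(\kappa+1)$, so that $c^2\le\gamma\le c$. For a polynomial $Q$ and a set $S$, we write $\|Q\|_S:=\sup_S|Q|$.

The *counterfactual run* of request $r$ starts from $D\setminus G_r$ and receives the same first $r-1$ requests. It then receives a void request of announced size $g_r$, and releases $\theta_r^{\langle r\rangle}$.

**Definition 1 (Certification [1]).** A method is *certified* at level $(\varepsilon,\delta)$ if, for every instance, request sequence, index $r$ and measurable set $S$,

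$$
\Pr(\theta_r\in S)\le e^\varepsilon\Pr(\theta_r^{\langle r\rangle}\in S)+\delta,
$$

and the same holds with the two releases exchanged.

### 3.2 Fine-tuning methods

Statelessness needs a structural definition, because a real vector can carry a second one in its low-order digits. We use the linear-span model of first-order optimization [2], extended with noise.

**Definition 2 (Fine-tuning method).** Let $K\ge1$ and $\Lambda\ge1$. In episode $r$, a $(K,\Lambda)$-*method* draws fresh independent vectors $\xi_{r1},\dots,\xi_{r,K+1}\sim\mathcal N(0,I_p)$, computes

$$
q_{rk}=\theta_{r-1}-\sum_{j<k}a_{rkj}\nabla f_r(q_{rj})+\sum_{j\le K+1}b_{rkj}\,\xi_{rj},\qquad k=1,\dots,K+1, \tag{1}
$$

and releases $\theta_r:=q_{r,K+1}$. The scalar coefficients satisfy

$$
|a_{rkj}|\le\Lambda/L,\qquad |b_{rkj}|\le\Lambda\,\bar g_rM/m .
$$

They may depend on the dimension, the whole instance, the requests so far, $\theta_0$, the Gaussian vectors of episodes $1,\dots,r$, and independent randomness.

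With bounded coefficients, this class contains momentum and Chebyshev iterations, long or random step sizes, line searches, conjugate gradients, and noise that is correlated within an episode. It does not contain Newton steps or coordinate-wise preconditioning.

**Assumption 2 (Accurate training).** There is a finite $C_0$ such that $\mathcal E_0\le C_0$ on every instance. It may depend on the method and on $p$. Training is otherwise unrestricted.

**Assumption 3 (Privacy level).** All requests have the same level, with $\varepsilon\le1$ and $\delta\le1/\big(100K\log(2+\Lambda)\big)$.

Assumptions 1–3 are in force in all our lower bounds.

### 3.3 CoSU as a baseline

Let $\bar\mu$ be the Gaussian-DP level that [1] associates with $(\varepsilon,\delta)$. By Corollary 1(a) of [1], CoSU is a $(K,\max\{1,1/\bar\mu\})$-method. With noiseless training run to convergence, Theorems 1 and 2 of [1] show that it is certified and that

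$$
\mathcal E_r\le\frac{\kappa M^2}{2m}\,c^{2K}\Big(\frac1{1-c^K}+\frac p{\bar\mu^2}\Big)\sum_{s\le r}c^{K(r-s)}g_s^2 . \tag{2}
$$

For requests of common size $g$, this gives $\mathcal E_r\le\alpha\,pg^2M^2/m$ in every dimension, with $\alpha=\kappa^2(\kappa+\bar\mu^{-2})\,c^{2K}$.

## 4 The Hard Instance

The instance has two parts, on disjoint coordinates. The *probes* force an accurate certified method to contract quickly and to inject noise. The *amplifier* makes any method with these two properties reveal a target group.

### 4.1 Units and nodes

Fix $m'\in(m,2m]$ and $L'<L$ with $\kappa':=L'/m'\ge4$, and let $\gamma':=(\kappa'-1)/(\kappa'+1)$. We can take $\gamma'$ as close to $\gamma$ as we wish.

Let $g$ be the size of the first request. We measure parameters in units of $gM/m'$ and objectives in units of $g^2M^2/m'$, and keep the letters $m,L$ for the rescaled constants. In these units:

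- $1/2\le m<1$ and $\kappa'<L\le\kappa$;
- $|a_{rkj}|\le\Lambda/L$ and $|b_{rkj}|\le2\Lambda\bar g_r/g$;
- for an integer $A$, a convex $A$-Lipschitz loss is a group of $Ag$ identical records.

Let $I:=[1,4]$. Let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[1,\kappa']$ and center $z_0:=(1+\kappa')/2$. Fix integers $R,n\ge K+1$ and let $N:=(R+1)K$. We use three sets of nodes:

- the $n$ Chebyshev nodes $\lambda_1,\dots,\lambda_n$ of $I$;
- distinct points $\nu_0,\dots,\nu_N$ of $I$, with Lagrange basis $\mathcal L_0,\dots,\mathcal L_N$;
- a set $Z$ of $N+1$ equally spaced points on the boundary of $\mathbb D$.

The construction uses $RJn+(N+1)(J+3)$ coordinates, and we take the largest integer $J$ for which they fit in $\mathbb R^p$. Since $Rn\ge N+1$, we have $RJn\ge p/3$ for large $p$. Each remaining coordinate contributes half its square to $\Omega$.

### 4.2 Probes

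For $r\le R$, $i\le J$ and $l\le n$, a coordinate $\pi_{ril}$ contributes $\lambda_l\pi_{ril}^2/2$ to $\Omega$. *Probe* $(r,i)$ is the group of size $g$ whose total loss is

$$
-\frac1{4\sqrt n}\sum_{l\le n}\lambda_l\,\pi_{ril}.
$$

It moves the minimizer by $1/(4\sqrt n)$ in each of its $n$ coordinates.

We draw $i_1,\dots,i_R$ independently and uniformly from $\{1,\dots,J\}$. The dataset contains the probes $(r,i_r)$, and contains every other probe independently with probability $1/2$. Thus the data do not tell a method which probe will be deleted. All probabilities below include these draws.

### 4.3 Amplifier

The amplifier consists of a *sensor* $v=(v_0,\dots,v_N)\in(\mathbb R^J)^{N+1}$, a *recorder* $y\in\mathbb R^{N+1}$ and a *register* $x\in\mathbb C^Z$, where $\mathbb C$ is identified with $\mathbb R^2$.

Its parameters are positive numbers $T_0,h,\eta$, an integer $A$, and a smooth cutoff $\chi:[0,\infty)\to[0,1]$ equal to $1$ near zero. Let $\psi$ be smooth and convex, with $\psi'=0$ on $(-\infty,0]$ and $\psi'=1$ on $[T_0,\infty)$. Define

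$$
T(v,y):=\sqrt{1+\|v\|^2}-1-\sum_ly_l,\qquad
\omega_z(y):=\frac1h\sum_l\mathcal L_l(z)\,y_l,\qquad
w_z(y):=\frac{(z-z_0)\,\omega_z(y)^2}{|\omega_z(y)|^2+\eta^2},
$$

$$
F(v,y,x):=\frac12\sum_l\nu_l\big(\|v_l\|^2+y_l^2\big)+h\,\psi\big(T(v,y)\big)
+\frac12\sum_{z\in Z}\Big(z_0|x_z|^2+\chi(|x_z|)\,\mathrm{Re}\big(\overline{w_z(y)}\,x_z^2\big)\Big).
$$

The amplifier contributes $J\,F\big((v,y,x)/\sqrt J\big)$ to $\Omega$. The *target* is the group of size $Ag$ whose total loss is

$$
u\sqrt J\;\psi\Big(T\big(\tfrac v{\sqrt J},\tfrac y{\sqrt J}\big)-\tfrac1{\sqrt J}\sum_{z\in Z}\mathrm{Re}\,x_z\Big),\qquad u:=\frac A{\sqrt{2N+3}} .
$$

Noise in the sensor turns $\psi'$ from $0$ to $1$, which applies a force to the recorder. The response of the recorder is a polynomial in the curvature, and $\omega_z$ evaluates this polynomial at the complex point $z$. The Hessian in $x_z$ is the symmetric map $x\mapsto z_0x+w_z\bar x$, which acts on $\omega_z$ almost as multiplication by $z$. The instance therefore needs no advance knowledge of the coefficients of the method.

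**Lemma 1 (Validity).** For every $T_0$, every sufficiently small $h$ and every $\eta$, there is a cutoff $\chi$ such that Assumption 1 holds for every $A$ and all sufficiently large $p$. Every minimizer has $(v,y,x)=0$.

### 4.4 Requests

The dataset also contains the target and $R$ records with zero loss. We use two streams of $R+1$ requests.

- In the *steady stream*, request $r\le R$ deletes probe $(r,i_r)$.
- In the *spike stream*, request $1$ deletes probe $(1,i_1)$, and each of the requests $2,\dots,R$ deletes one record with zero loss.

In both streams, request $R+1$ deletes the target.

## 5 Lower Bounds

We state the two main results in the original units.

**Theorem 1 (Plateau).** There is an absolute constant $\alpha_0>0$ with the following property. For all $K,\kappa,\Lambda$ and every burn-in $r_0\ge1$, there is a $p_0$ such that the following holds for $p\ge p_0$. Suppose that a certified $(K,\Lambda)$-method satisfies

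$$
\mathcal E_r\le\alpha\,\frac{p\,g^2M^2}m+C_0\qquad\text{for all }r>r_0,
$$

on every instance, for every $g$ and every sequence of requests of common size $g$. Then

$$
\alpha\ \ge\ \alpha_0K^{-3}\gamma^{12K}\ \ge\ \alpha_0K^{-3}c^{24K}.
$$

Up to polynomial factors, the best plateau therefore lies between $c^{24K}$ and the $c^{2K}$ of CoSU. In particular, no bound of the form $\alpha=\mathrm{poly}(\kappa,K)\,e^{-K/\kappa^{a}}$ with $a<1$ can hold in all dimensions.

**Theorem 2 (Recovery from a large request).** For all $K,\kappa,\Lambda$, every $C>0$ and every $0<\rho<\gamma^{12K}$, there is a $p_0$ such that the following holds for $p\ge p_0$. No certified $(K,\Lambda)$-method satisfies

$$
\mathcal E_r\le C\,\frac{pM^2}m\sum_{s\le r}\rho^{\,r-s}g_s^2+C_0
$$

for all instances, request sequences and indices $r$.

CoSU attains $\rho=c^K$ by (2). The budget needed to achieve $\rho\le1/2$ in every dimension is thus $\Theta(\kappa)$, whatever the prefactor $C$.

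Both theorems follow from two propositions about the hard instance. Given the coefficients realized in a run, define real polynomials

$$
P_{rk}(z):=1-\sum_{j<k}a_{rkj}\,zP_{rj}(z),\qquad
W_{rk}(z):=W_{r-1}(z)-\sum_{j<k}a_{rkj}\,zW_{rj}(z)+\sum_jb_{rkj}\,\mathbf e_{rj},
$$

with $P_r:=P_{r,K+1}$, $W_r:=W_{r,K+1}$ and $W_0:=0$. Here $W_{rk}$ has one entry for each Gaussian vector, and the $\mathbf e_{rj}$ are the corresponding basis vectors.

In a quadratic coordinate of curvature $\lambda$, episode $r$ multiplies the error by $P_r(\lambda)$, and $W_r(\lambda)$ lists the weights of the accumulated noise. Note that $\deg P_r\le K$ and $P_r(0)=1$. Let

$$
V_r:=\sum_{l\le n}\|W_r(\lambda_l)\|^2 .
$$

The symbols $o(1)$ and $O(1)$ refer to $p\to\infty$ with the other parameters of Section 4 fixed, uniformly over methods. The size $g$ is chosen last (Appendix B).

**Proposition 1 (Small noise requires fast contraction).** There is an absolute constant $C_1$ such that, for a certified method, every request $r$ that deletes a probe, and all fixed $t,\tau>0$,

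$$
\Pr\big(\|P_r\|_I^2>t\,n^2(V_r+\tau)\big)\le C_1/t+\delta+o(1).
$$

Moreover, $\mathbb EV_r\le(6n/p)\,\mathbb E\|\theta_r-\theta_r^\star\|^2+o(1)$ for every $r\le R$.

**Proposition 2 (Fast contraction cannot last).** Let $0<\beta<\gamma'^{\,6K}$. For all sufficiently large $R$ and every $n\ge K+1$, the amplifier can be chosen so that, for all sufficiently large $p$, every certified method satisfies on both streams

$$
\Pr\big(\|P_2P_3\cdots P_R\|_I\le\beta^R\big)\le0.1 .
$$

The propositions are proved in Appendices C and D, and the theorems in Appendix E.

Theorem 1 needs both statelessness and high dimension. This follows from standard arguments: part (a) below is post-processing, and part (b) adapts the perturbation argument of [3].

**Proposition 3 (Role of the hypotheses).** Assume exact training.

(a) An owner who keeps one certified vector besides the release can achieve, with $K$ gradients per request and in every dimension,

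$$
\mathcal E_r\le e^{-(K-1)/\sqrt\kappa}\,\kappa^2(\kappa+p/\bar\mu^2)\,\bar g_r^2M^2/m .
$$

(b) Let $\mu$ be a Gaussian-DP level that implies $(\varepsilon,\delta/2)$-indistinguishability, and let

$$
H:=\sqrt{\kappa+1}\;e^{-K/(2\sqrt\kappa)}\,(1+3\sqrt p/\mu).
$$

If $H\le\delta/16$, there is a certified $(K,\Lambda)$-method, with $\Lambda$ depending only on $K$ and $\mu$, such that $\mathcal E_r\le2\kappa H^2\,\bar g_r^2M^2/m$.

By (a), in high dimension, restarting from the released model costs a factor of order $\sqrt\kappa$ in the exponent. By (b), the threshold $p_0$ must in general be exponential in $K/\sqrt\kappa$. The proof is in Appendix F.

## 6 Conclusion

Among stateless fine-tuning methods with bounded coefficients, noisy gradient descent has the best dimension-independent exponents up to constants, both for the plateau and for the recovery from a large request. Momentum, adaptive step sizes and correlated noise do not improve their order.

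The result has three limits. We have not optimized the constant in the exponent, the factor $K^3$ or the very large threshold $p_0$. The proof does not cover coefficients that grow arbitrarily with the dimension. Finally, the last request is much larger than the earlier ones. The model of [1] allows this, but we do not know whether the bounds persist when the largest group size is announced before training.

## A Polynomial inequalities

**Lemma 2.** Let $Q$ and $U$ be real polynomials.

(a) If $\deg Q<n$, then $\|Q\|_I^2\le2\sum_lQ(\lambda_l)^2$. If $\deg Q\le N$, then $\|Q\|_{\mathbb D}^2\le\sum_{z\in Z}|Q(z)|^2$.

(b) If $\deg Q\le N$ and $\deg U\le K$, then $\|Q\|_I\|U\|_I\le2(K+1)(6KN^2)^K\,\|QU\|_I$.

(c) If $\deg Q\le N$ and $Q(0)=1$, then $\|Q\|_I\,\|Q\|_{\mathbb D}^2\ge\gamma'^{\,6N}$.

*Proof.* (a) Let $c_0,\dots,c_{n-1}$ be the Chebyshev coefficients of $Q$ on $I$. Discrete orthogonality gives

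$$
\frac1n\sum_lQ(\lambda_l)^2=c_0^2+\frac12\sum_{j\ge1}c_j^2 .
$$

By Cauchy–Schwarz, $\|Q\|_I^2\le(\sum_j|c_j|)^2$ is at most $2n-1$ times this quantity. For the disc, expand $Q$ in powers of $(z-z_0)/(z_0-1)$ and use the discrete Parseval identity in the same way.

(b) The Markov brothers' inequality gives $\|Q'\|_I\le\frac23N^2\|Q\|_I$. Hence $|Q|\ge\|Q\|_I/2$ on a subinterval $I'$ of length $1/(2N^2)$. Lagrange interpolation at $K+1$ equally spaced points of $I'$ gives $\|U\|_I\le(K+1)(6KN^2)^K\|U\|_{I'}$.

(c) This is an application of the classical two-constants argument [15]. The maximum principle, applied to $Q(z)/(z-z_0)^N$ outside $\mathbb D$, gives

$$
|Q(z)|\le\|Q\|_{\mathbb D}\max\Big\{1,\frac{|z-z_0|}{z_0-1}\Big\}^N .
$$

On the circle $|z-1|=3$, the ratio is at most $1+6/(\kappa'-1)\le\gamma'^{-3}$.

Consider $\zeta\mapsto Q(1-3\zeta^2)$ on the half-disc $\{|\zeta|<1,\ \mathrm{Re}\,\zeta>0\}$. Its modulus is at most $\|Q\|_I$ on the diameter and at most $\|Q\|_{\mathbb D}\gamma'^{-3N}$ on the arc.

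Let $\vartheta(\zeta)$ be the angle that the diameter subtends at $\zeta$. The function $2\vartheta/\pi-1$ is bounded and harmonic, with boundary values $1$ on the diameter and $0$ on the arc. At $\zeta=1/\sqrt3$, where $1-3\zeta^2=0$, it equals $1/3$. Since the logarithm of the modulus is subharmonic,

$$
1=|Q(0)|\le\|Q\|_I^{1/3}\big(\|Q\|_{\mathbb D}\,\gamma'^{-3N}\big)^{2/3}.
$$

Cubing gives the claim. $\square$

## B The instance and its runs

Appendices B–E use the units of Section 4.1.

### B.1 Proof of Lemma 1

The probes are linear and $1$-Lipschitz. The target is a convex nondecreasing function of a convex function, so it is convex. Its gradient has norm at most $u\sqrt{1+2(N+1)}=A$.

The first two derivatives of $T$ are bounded independently of $J$. Hence the Hessian of the target is $O(J^{-1/2})$. The Hessian of $h\,\psi\circ T$ tends to zero with $h$, uniformly in $J$.

Fix $h$ and $\eta$. Each $w_z$ has bounded first and second derivatives, and $|w_z|\le z_0-1$. Take $\chi(s):=\chi_0(\log(s)/S)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. As $S\to\infty$, the support of $\chi$ shrinks to zero, and $s\chi'(s)$ and $s^2\chi''(s)$ tend to zero uniformly.

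It follows that the Hessian of $\frac12\chi(|x_z|)\,\mathrm{Re}(\overline{w_z}\,x_z^2)$ differs by a uniformly vanishing amount from the map $d\mapsto\chi\,w_z\bar d$ on the $x_z$-plane. This map is symmetric, with eigenvalues $\pm\chi|w_z|$.

For any subset of the records, the Hessian of the objective is therefore everywhere as close as we wish to a matrix with spectrum in $[1,\kappa']\subset(m,L)$. This proves Assumption 1. Since $\psi'(0)=0$, the gradient in $(v,y,x)$ vanishes at $(v,y,x)=0$. $\square$

### B.2 Growth within an episode

Let $B:=(1+\Lambda)^K$.

**Lemma 3.** Suppose that $d_k=d_0-\sum_{j<k}a_{rkj}e_j+s_k$ for $1\le k\le K+1$, with $\|e_j\|\le L\|d_j\|+\bar e$ and $\|s_k\|\le\bar s$. Then

$$
\|d_k\|\le B\big(\|d_0\|+\bar s+\bar e/L\big).
$$

*Proof.* The numbers $D_k:=\|d_k\|+\bar e/L$ satisfy $D_k\le D_0+\bar s+\Lambda\sum_{1\le j<k}D_j$. By induction, $D_k\le(1+\Lambda)^{k-1}(D_0+\bar s)$. $\square$

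In particular, $\|P_{rk}\|_I\le B$ and $V_r=O(1)$, deterministically. By linearity,

$$
W_{rk}=P_{rk}W_{r-1}+(\text{a vector supported on the entries of episode }r). \tag{3}
$$

The entries of $W_1$ have degree at most $K$.

### B.3 Typical runs

Given $p$ and the method, we take $g\ge p$ so large that the rescaled value of $C_0$ is at most $p^{-3}/4$. Strong convexity then gives $\mathbb E\|\theta_0-\theta_0^\star\|^2\le p^{-3}$.

For a coordinate $j$ of $\mathbb R^p$, let $\xi[j]\in\mathbb R^{(R+1)(K+1)}$ collect the $j$-th coordinates of all the Gaussian vectors. A *family* is either a set $\{\pi_{ril}:i\le J\}$ or the set of the $J$ coordinates of some $v_l$.

A run, actual or counterfactual, is *typical* if:

- the training error has norm at most $1/p$;
- for every family, the eigenvalues of $J^{-1}\sum_j\xi[j]\xi[j]^\top$ lie in $[1/2,2]$.

By Markov's inequality and the law of large numbers, a run is typical with probability $1-o(1)$. The second condition controls all choices of coefficients simultaneously.

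Definition 1 holds for each realization of the random instance. It therefore also holds after averaging, with a set $S$ that may depend on the instance and the requests.

## C Proof of Proposition 1

**The probe coordinates.** These coordinates are quadratic and decoupled. The coordinate $\pi_{sil}$ of the release minus $\theta_r^\star$ is therefore the sum of three terms:

- the noise $\langle W_r(\lambda_l),\xi[\pi_{sil}]\rangle$;
- the shift $(P_s\cdots P_r)(\lambda_l)/(4\sqrt n)$, present only if the run removed probe $(s,i)$ at request $s\le r$;
- the training error multiplied by $(P_1\cdots P_r)(\lambda_l)$.

In a typical run, the last two terms have total norm $O(1)$. Let $\widehat V$ be the squared distance from the release to $\theta_r^\star$ on the probe coordinates, divided by $RJ$. Every typical run satisfies

$$
V_r/2-o(1)\le\widehat V\le2V_r+o(1). \tag{4}
$$

Since $V_r=O(1)$ and $RJ\ge p/(3n)$, this proves the second claim.

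**The noise on the deleted probe.** Let request $r$ delete probe $(r,i_r)$. Write $\xi_l:=\xi[\pi_{ri_rl}]$, and let $\xi_l^{\rm new}$ be its $K+1$ entries from episode $r$. Let $\widehat W_l$ be the unit vector in the direction of $W_{r-1}(\lambda_l)$, or zero if that vector vanishes. By (3) and Cauchy–Schwarz,

$$
\sum_l\langle W_r(\lambda_l),\xi_l\rangle^2\le V_r\,Y,\qquad
Y:=\sum_l\langle\widehat W_l,\xi_l\rangle^2+\max_l\|\xi_l^{\rm new}\|^2. \tag{5}
$$

The variable $Y$ does not involve the coefficients of episode $r$.

Consider an auxiliary experiment in which probe $(r,i_r)$ is also included with probability $1/2$, and the method runs for $r-1$ episodes. There, $i_r$ is uniform and independent of the run and of all the Gaussian vectors. Averaging over $i_r$ shows that the first term of $Y$, restricted to typical runs, has expectation at most $2n$. Jensen's inequality bounds the expectation of the second term by

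$$
4\log\Big(n\,\mathbb Ee^{\|\xi_1^{\rm new}\|^2/4}\Big)=4\log n+2(K+1)\log2\le3n .
$$

The first $r-1$ episodes of the actual and counterfactual runs are this experiment conditioned on the presence and on the absence of the probe. Both events have probability $1/2$. In both runs, for every fixed $s>0$,

$$
\Pr(Y>s)\le10n/s+o(1). \tag{6}
$$

**The test.** Let $\Delta\in\mathbb R^n$ be the release minus $\theta_r^\star$ on the coordinates of probe $(r,i_r)$. Consider the event

$$
\|\Delta\|^2>2s(\widehat V+\tau).
$$

In a typical counterfactual run, $\Delta$ equals the noise up to $o(1)$. By (4)–(6), the event has counterfactual probability at most $10n/s+o(1)$. By certification, its actual probability is at most $10en/s+\delta+o(1)$.

In a typical actual run, $\Delta$ also contains the shift $P_r(\lambda_l)/(4\sqrt n)$. If the event fails and $Y\le s$, then for large $p$,

$$
\frac1{4\sqrt n}\Big(\sum_lP_r(\lambda_l)^2\Big)^{1/2}\le\sqrt{2s(\widehat V+\tau)}+\sqrt{sV_r}+o(1)\le3\sqrt{s(V_r+\tau)} .
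$$

Lemma 2(a) gives $\|P_r\|_I^2\le288\,ns\,(V_r+\tau)$. Taking $s=tn/288$ proves the first claim, with $C_1=2880(1+e)$. $\square$

**Corollary 1 (The first episode is noisy).** There is a $c_K>0$, depending only on $K$, with the following property. For large $p$, with probability at least $0.97$, some entry $U$ of $W_1$ satisfies $\|U\|_I\ge c_Kn^{-3/2}$.

*Proof.* We have $P_1(0)=1$ and $\deg P_1\le K$. By equivalence of norms, $\|P_1\|_I^2\ge c_K'$ for some $c_K'>0$. Apply Proposition 1 with $t=100C_1$ and $\tau=c_K'/(2tn^2)$. Since $\delta\le0.01$, we get $V_1\ge\tau$ with probability at least $0.98-o(1)$. Finally, $V_1$ is a sum of $n(K+1)$ squared values of entries of $W_1$ at points of $I$. $\square$

## D Proof of Proposition 2

We write $C_*$ for constants that depend only on $K,\Lambda,\kappa$, and $C_R$ for constants that may also depend on $R$. Neither kind depends on the amplifier parameters. These are chosen in the order $T_0,h,\eta,\chi,A$, subject to Lemma 1 and to the conditions stated below.

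Let $\Xi$ be the largest norm of the $(y,x)$-part of a vector $\xi_{rj}$. Since $\mathbb E\Xi^2\le3(N+1)(R+1)(K+1)$, we have $\Xi\le C_*R$ with probability at least $0.99$. We restrict attention to typical runs that satisfy this bound. For the actual run, we also assume the event of Corollary 1. Steps 1–4 are then deterministic.

**Step 1: the counterfactual register stays small.** The gradient $\nabla_x\Omega$ vanishes whenever $x=0$, so $\|\nabla_x\Omega\|\le L\|x\|$ everywhere. Without the target, Lemma 3 gives $\|x\|\le C_R$ after $R$ episodes.

In the last episode, the noise added to the register has norm at most $2\Lambda(K+1)A\,\Xi$, where $A=u\sqrt{2N+3}$. If $u\ge C_R$, Lemma 3 shows that the final counterfactual release satisfies

$$
\|x\|\le C_*R^2u. \tag{7}
$$

In the actual run, the target adds a gradient of norm at most $A$. The same argument gives $\|x\|=O(1)$ at every point $q_{rk}$. For large $p$, the cutoff therefore equals $1$ near every rescaled point $q_{rk}/\sqrt J$.

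**Step 2: the recorder stores a polynomial.** From now on we consider the actual run. At the point $q_{rk}$, let $\phi_{rk}:=\psi'\big(T(v/\sqrt J,y/\sqrt J)\big)\in[0,1]$. Differentiating the objective there gives

$$
\begin{aligned}
\nabla_vf_r&=(\nu_lv_l)_l+e,\qquad\|e\|\le h\sqrt J+u,\\
\nabla_{y_l}f_r&=\nu_ly_l-h\sqrt J\,\phi_{rk}+O(1),\\
\nabla_{x_z}f_r&=z_0x_z+w_z(y/\sqrt J)\,\bar x_z-u\,\phi_{rk}\mathbf 1_{r\le R}+o(1).
\end{aligned} \tag{8}
$$

Define real polynomials by $X_0:=0$ and

$$
X_{rk}(z):=X_{r-1}(z)-\sum_{j<k}a_{rkj}\big(zX_{rj}(z)-\phi_{rj}\big),\qquad X_r:=X_{r,K+1}. \tag{9}
$$

We have $\deg X_{rk}<rK\le N$. By Lemma 3, $\|X_{rk}\|_{\mathbb D}\le C_R$.

Apply Lemma 3, episode by episode, to $y_l-h\sqrt JX_{rk}(\nu_l)$. By (1), (8) and (9), this difference is $O(1)$. Lagrange interpolation then gives, at $q_{rk}$,

$$
y_l/\sqrt J=hX_{rk}(\nu_l)+o(1),\qquad\omega_z(y/\sqrt J)=X_{rk}(z)+o(1). \tag{10}
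$$

**Step 3: the sensor stays on.** Let $r\ge2$, and let $U$ be the entry given by Corollary 1. By (3), the corresponding entry of $W_{rk}$ is $QU$, where $Q:=P_{rk}P_{r-1}\cdots P_2$. We have $Q(0)=1$ and $\deg(QU)\le N$.

By equivalence of norms, $\|Q\|_I$ is bounded below. By Lemma 2(b), so is $\|QU\|_I$. Since the $N+1$ nodes $\nu_l$ are distinct, equivalence of norms gives

$$
\tfrac12\sum_l\|W_{rk}(\nu_l)\|^2\ge\underline V
$$

for some $\underline V>0$ that depends only on $K,R,n$ and the nodes. We set $T_0:=\big(\sqrt{1+\underline V}-1\big)/2$.

Let $\tilde v$ be the pure noise response of the sensor: its coordinate $j$ in block $l$ is $\langle W_{rk}(\nu_l),\xi[j]\rangle$. Typicality gives $\|\tilde v\|^2\ge J\underline V$. Lemma 3 and (8) give $\|v-\tilde v\|\le C_Rh\sqrt J+O(1)$. Together with (10),

$$
T(v/\sqrt J,y/\sqrt J)\ge2T_0-C_Rh-o(1).
$$

We choose $h$ so that $C_Rh\le T_0/2$. Then $\phi_{rk}=1$ for all $r\ge2$ and large $p$.

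For these episodes, (9) gives $1-zX_{rk}=P_{rk}\cdot(1-zX_{r-1})$. Consequently,

$$
E(z):=1-zX_{R+1}(z)=P_{R+1}(z)\,(P_2\cdots P_R)(z)\,\big(1-zX_1(z)\big).
$$

Lemma 3 gives $\|X_1\|_I\le B/L\le B/4$. Hence

$$
E(0)=1,\qquad\deg E\le N,\qquad\|E\|_I\le2B^2\,\|P_2\cdots P_R\|_I. \tag{11}
$$

**Step 4: the register sees a complex curvature.** Write $X=X_{rk}(z)$. By (10) and the definition of $w_z$,

$$
z_0X+w_z(y/\sqrt J)\,\bar X=zX-(z-z_0)\frac{\eta^2X}{|X|^2+\eta^2}+o(1).
$$

The second term on the right has modulus at most $\kappa\eta$. Let $d:=\big(x_z-uX_{rk}(z)\big)_{z\in Z}$. By (8),

$$
\Big\|\Big(\nabla_{x_z}f_r-u\big(zX_{rk}(z)-\phi_{rk}\big)\Big)_{z\in Z}\Big\|
\le L\|d\|+u\sqrt{N+1}\,\big(\kappa\eta+\mathbf 1_{r=R+1}\big)+o(1).
$$

We can therefore apply Lemma 3 to $d$. After $R$ episodes, it gives $\|d\|\le C_R(1+u\eta)$. We choose $\eta$ small and $A$ large so that this is at most $u$, with $\eta\le1$. One more application shows that the final actual release satisfies

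$$
\big\|x-u\,(X_{R+1}(z))_{z\in Z}\big\|\le C_*R^2u. \tag{12}
$$

We take the same constant $C_*$ in (7) and (12).

**Step 5: the test.** Suppose that $\|P_2\cdots P_R\|_I\le\beta^R$. By (11) and Lemma 2(a) and (c),

$$
\sum_{z\in Z}|E(z)|^2\ge\|E\|_{\mathbb D}^2\ge\frac{\gamma'^{\,6K}}{2B^2}\Big(\frac{\gamma'^{\,6K}}\beta\Big)^R ,
$$

which grows exponentially with $R$. On $Z$ we have $|X_{R+1}(z)|\ge|1-E(z)|/\kappa$. For all large $R$, the vector $(X_{R+1}(z))_{z\in Z}$ therefore has norm greater than $2C_*R^2$. By (12), the final release then satisfies $\|x\|>C_*R^2u$.

By (7), this last event has probability at most $0.01+o(1)$ in the counterfactual run of request $R+1$. By certification, its actual probability is at most $0.01e+\delta+o(1)$. The actual runs that we excluded have probability at most $0.04+o(1)$. Thus

$$
\Pr\big(\|P_2\cdots P_R\|_I\le\beta^R\big)\le0.01e+0.01+0.04+o(1),
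$$

which is below $0.1$ for large $p$. $\square$

## E Proofs of Theorems 1 and 2

By strong convexity and $m'\le2m$, a bound $\mathcal E_r\le\alpha\,pg^2M^2/m+C_0$ in the original units implies $\mathbb E\|\theta_r-\theta_r^\star\|^2\le8\alpha p+o(1)$ in ours. By Proposition 1, it implies

$$
\mathbb EV_r\le48\,n\alpha+o(1). \tag{13}
$$

### E.1 Proof of Theorem 1

Suppose that the conclusion fails. Increasing $\alpha$ if necessary, we may assume that $\alpha=\alpha_0K^{-3}\gamma^{12K}$, where $\alpha_0<1$ is fixed below. Choose $m',L'$ so that $\gamma'^{\,6K}\ge\gamma^{6K}/2$, and let $\beta:=\gamma^{6K}/3$.

We use the steady stream with $n=K+1$. Its first $R$ requests have the same size, so (13) holds for $r_0<r\le R$. For these $r$, define

$$
Y_r:=\frac{\|P_r\|_I^2}{n^2(V_r+n\alpha)},\qquad S_r:=\log_+Y_r+\frac{V_r}{n\alpha}\ \ge0 .
$$

Since $n^3\le8K^3$,

$$
\|P_r\|_I^2=n^3\alpha\,Y_r\Big(1+\frac{V_r}{n\alpha}\Big)\le8\alpha_0\gamma^{12K}e^{S_r}. \tag{14}
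$$

We next bound $\mathbb ES_r$. Since $\|P_r\|_I\le B$ and $\gamma\ge2/3$, we always have

$$
\log Y_r\le\bar\ell:=2K\log(1+\Lambda)+5K+\log(1/\alpha_0).
$$

Apply Proposition 1 with $\tau=n\alpha$ and $t=e^j$, for the integers $0\le j\le\bar\ell$:

$$
\mathbb E\log_+Y_r\le\sum_{0\le j\le\bar\ell}\Pr(Y_r>e^j)\le\sum_{j\ge0}\min\{1,C_1e^{-j}\}+\delta(1+\bar\ell)+o(1).
$$

Assumption 3 gives $\delta(1+\bar\ell)\le1+0.01\log(1/\alpha_0)$. Together with (13), we obtain, for large $p$,

$$
\mathbb ES_r\le C_2+0.01\log(1/\alpha_0),
$$

where $C_2$ is an absolute constant.

By Markov's inequality, with probability at least $1/2$ the average of the $S_r$ is at most twice this bound. Fix the absolute constant $\alpha_0$ so that $8e^{2C_2}\alpha_0^{0.98}\le1/16$. On that event, (14) gives

$$
\|P_2\cdots P_R\|_I\le B^{r_0}\big(\gamma^{6K}/4\big)^{R-r_0}.
$$

For large $R$, the right-hand side is at most $\beta^R$. We fix such an $R$ for which Proposition 2 applies, and obtain a contradiction for all large $p$. The threshold on $p$ depends only on $K,\kappa,\Lambda,r_0$. $\square$

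### E.2 Proof of Theorem 2

Suppose that such a method exists. Choose $m',L'$ and $\beta$ so that $\sqrt\rho<\beta<\gamma'^{\,6K}$. We use the spike stream with $n=N+1$.

At request $R$, the assumed risk bound holds with $\alpha=C(\rho^{R-1}+R/g^2)$, and $R/g^2=o(1)$. By (13) and Markov's inequality, for large $p$ we have $V_R\le100\,Cn\rho^{R-1}$ with probability at least $1/2$. With probability at least $0.47$, the event of Corollary 1 holds as well.

Let $Q:=P_2\cdots P_R$, and let $U$ be the entry given by that corollary. By (3), $QU$ is an entry of $W_R$, and its degree is less than $n$. Lemma 2(a) gives $\|QU\|_I^2\le2V_R$. Lemma 2(b) then gives

$$
\|Q\|_I\le\frac{2(K+1)(6KN^2)^K}{c_K\,n^{-3/2}}\,\big(200\,Cn\rho^{R-1}\big)^{1/2}.
$$

The right-hand side is at most $\rho^{R/2}$ times a polynomial in $R$, so it is at most $\beta^R$ for large $R$. This contradicts Proposition 2 for all large $p$. $\square$

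## F Proof of Proposition 3

We use the guarantee of Nesterov's method with constant momentum [2, Section 2.2]. After $k$ gradient evaluations started from $\theta$, its output $\theta^+$ satisfies

$$
f(\theta^+)-f(\theta^\star)\le e^{-k/\sqrt\kappa}\Big(f(\theta)-f(\theta^\star)+\frac m2\|\theta-\theta^\star\|^2\Big). \tag{15}
$$

**(a)** Update the stored vector by CoSU with one step per request. Compute the release by $K-1$ Nesterov steps on $f_r$, started from the stored vector. The objective $f_r$ is the same in the actual and counterfactual runs, so the pair of vectors is certified by post-processing.

By (2), the stored vector has excess risk at most $\frac12\kappa^2(\kappa+p/\bar\mu^2)\,\bar g_r^2M^2/m$. By (15), the Nesterov steps multiply this by at most $2e^{-(K-1)/\sqrt\kappa}$.

**(b)** In episode $r$, add Gaussian noise of standard deviation $3\bar g_rM/(m\mu)$ to each coordinate of $\theta_{r-1}$, then run $K$ Nesterov steps. By (15), these steps multiply the distance to the minimizer by at most $\sqrt{\kappa+1}\,e^{-K/(2\sqrt\kappa)}\le1/2$.

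A deletion moves the minimizer by at most $g_rM/m$. By induction,

$$
\big(\mathbb E\|\theta_r-\theta_r^\star\|^2\big)^{1/2}\le2H\,\bar g_rM/m,
$$

and smoothness gives the risk bound.

The same estimate holds for the first $r-1$ episodes of the counterfactual run. By Markov's inequality, outside an event of probability $\delta/4$, both models are within $\bar g_rM/m$ of their own minimizers before request $r$. They are then within $3\bar g_rM/m$ of each other, and the noise makes them $(\varepsilon,\delta/2)$-indistinguishable. The Nesterov steps are post-processing, so the release is certified at level $(\varepsilon,\delta)$. $\square$
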